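# Sharp Lower Bounds on the Sample Sizes for Optimal Exponential Inference under Two Sample Progressive Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The two sample progressive censoring scheme of Mondal and Kundu has a simple exact theory, but it censors more than half of the units. We ask whether a more economical scheme can admit optimal exact inference. We consider exponential samples of sizes $m$ and $n$, and schemes that withdraw units only at failure times, stop at the $k$-th failure ($k\ge2$), and leave the split of the failures between the samples random. We find all such schemes that admit, at every level, a uniformly most powerful similar one-sided test of equal means. One exists if and only if $\gcd(m,n)\ge k$, so at least half of the units must be censored. Among schemes whose withdrawals do not depend on the failure times, the same ones are exactly those with a complete sufficient statistic. In this class, for $k\ge3$, minimum variance unbiased estimation of every estimable function is achievable if and only if $\gcd(m,n)\ge k-2$ and $\min(m,n)\ge k-1$. Some of the complete schemes give explicit best unbiased estimators of both means, which the Mondal–Kundu scheme cannot do. A numerical illustration and some open problems are included.

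## 1. Introduction

A life test is censored in order to save time and units. Under progressive type-II censoring the test ends at the $k$-th failure, and survivors may be withdrawn at each earlier failure. When two products are compared, samples of sizes $m$ and $n$ can be tested together. The experimenter must then decide how the withdrawals are shared between them.

Balakrishnan and Rasouli [2] studied two exponential samples with no intermediate withdrawals. In the joint progressive censoring (JPC) scheme of Rasouli and Balakrishnan [11], the withdrawn units are drawn at random from the pooled survivors; see also Balakrishnan, Su and Liu [3]. Mondal and Kundu [9] proposed a new joint progressive censoring (NJPC) scheme, in which both samples lose the same number of units at each failure. They derived the exact distributions of the conditional maximum likelihood estimators (MLEs), and stated that the natural sufficient statistic is complete. Weibull lifetimes are treated in [10]. For $m=n$ the exponential NJPC model is a full exponential family, so the classical theory of optimal tests and estimators applies. The price is that $k<\min(m,n)$, whereas JPC can observe almost $m+n$ failures.

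We show that this price is essentially unavoidable. Consider schemes that withdraw units only at failure times and do not fix the number of failures from each sample in advance. We prove the following for exponential lifetimes.

1. Uniformly most powerful (UMP) similar tests of equal means exist at all levels exactly for a family of schemes that we call quota schemes. This holds for arbitrary adaptive and randomized withdrawal rules, and it forces $\gcd(m,n)\ge k$.
2. Among rules that do not use the failure times, the quota schemes are also exactly those with a complete sufficient statistic. Asking only that every estimable function have a uniformly minimum variance unbiased estimator (UMVUE) lowers the least possible $m+n$ from $2k$ to $2k-2$, for $k\ge3$.
3. Suitable quota schemes have explicit UMVUEs of both means. Under NJPC neither mean has an unbiased estimator.
4. Under NJPC with $m\ne n$, every UMVUE is constant. Thus the completeness statement in [9] holds only for $m=n$. The distribution theory of [9] does not depend on that statement.

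The closest earlier results we know are the characterizations of complete sequential plans for a single population by Girshick, Mosteller and Savage [4] and Lehmann and Stein [8]. There the plan decides when to stop. Here it divides the time on test between two populations, and the sufficient statistic has discrete, singular and absolutely continuous parts. From [4, 8] we borrow the idea of disproving completeness by estimating one function in two ways. We also use Wijsman's [12] construction of unbiased estimators of zero by differentiation, and an argument of Bahadur [1]. Theorems of the type in item 4 are known for exponential families with polynomial constraints; see Kagan and Palamodov [6] and Kagan and Malinovsky [5].

Section 2 describes the model, and Section 3 develops the quota schemes. The characterization and the lower bounds are in Section 4. Section 5 treats NJPC with unequal sample sizes. Section 6 gives a numerical illustration, and Section 7 concludes.

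## 2. Model Description and Assumptions

Samples of sizes $m\geq1$ and $n\geq1$ from Pop-1 and Pop-2 go on test at time $W_0=0$. The lifetimes are independent and exponential, with means $\theta_1$ and $\theta_2$. Failures occur at $W_1<\dots<W_k$, where $k\ge2$. Put $Z_s=1$ if the $s$-th failure comes from Pop-1, and $Z_s=0$ otherwise.

Stage $s$ has length $D_s=W_s-W_{s-1}$, and $m_s$ and $n_s$ units are on test during it. Thus $(m_1,n_1)=(m,n)$. A *scheme* is a parameter-free rule which, after the $s$-th failure ($s<k$), chooses non-negative integers
$$m_{s+1}\le m_s-Z_s,\qquad n_{s+1}\le n_s-(1-Z_s),\qquad m_{s+1}+n_{s+1}\ge1 .$$
The rule may be randomized and may depend measurably on the whole past. A population is *removed* if all its units have gone before the $k$-th failure.

A scheme is *time-free* if its choices depend on the past only through the earlier values of $(m_s,n_s,Z_s)$. The JPC scheme is time-free. So is NJPC, for which
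$$m_s=m-\sum_{j<s}(R_j+1)>0,\qquad n_s=n-\sum_{j<s}(R_j+1)>0,$$
with fixed integers $R_j\ge0$.

Given the past, $D_s$ is exponential with rate $m_s/\theta_1+n_s/\theta_2$. It is independent of $Z_s$, whose odds are $m_s/\theta_1:n_s/\theta_2$. Put
$$M=\sum_s Z_s,\qquad A_1=\sum_s m_sD_s,\qquad A_2=\sum_s n_sD_s,\qquad T=A_1+A_2 .$$
For every scheme the likelihood is proportional to
$$\theta_1^{-M}\theta_2^{-(k-M)}\exp(-A_1/\theta_1-A_2/\theta_2).\tag{1}$$
Hence null sets do not depend on the parameters, and $S=(M,A_1,A_2)$ is minimal sufficient. A complete sufficient statistic exists if and only if $S$ is complete.

We also write $Y=(Y_1,Y_2)=(A_1/m,A_2/n)$, $\lambda=(\lambda_1,\lambda_2)=(m/\theta_1,n/\theta_2)$ and $\Lambda=\lambda_1+\lambda_2$. By (1) there are parameter-free measures $\nu_r$ such that
$$P(M=r,\ Y\in dy)=\lambda_1^r\lambda_2^{k-r}e^{-\lambda\cdot y}\,\nu_r(dy).\tag{2}$$

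If $M=r$ almost surely, then (2) determines the Laplace transform of $\nu_r$. It follows that $Y_1$ and $Y_2$ are independent gamma variables with shapes $r$ and $k-r$. Such a scheme is equivalent to two separate type-II tests, and our lower bounds do not apply to it. We say that a scheme has a *random split* if $M$ is not almost surely constant.

A parametric function is *estimable* if it is the mean of a statistic whose variance is finite for all parameters. A test is *similar* of level $\alpha$ if it rejects with probability $\alpha$ whenever $H_0:\theta_1=\theta_2$ holds. A scheme *admits UMP similar tests* if, for every $\alpha\in(0,1)$, one such test is most powerful among them at all points with $\theta_1<\theta_2$.

## 3. Quota Schemes and Their Exact Inference

### 3.1 Definition and Exact Distribution

Let $0\le a<b\le k$ be integers. An *$(a,b)$-quota scheme* is a scheme with the following properties, almost surely.

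- Pop-1 is on test exactly as long as it has had fewer than $b$ failures.
- Pop-2 is on test exactly as long as it has had fewer than $k-a$ failures.
- While both are on test, $m_s/n_s=m/n$.

NJPC with $m=n$ is a $(0,k)$-quota scheme. If $a\ge1$ and $b\le k-1$, both MLEs always exist.

**Lemma 1:** For an $(a,b)$-quota scheme, $\nu_r=0$ unless $a\le r\le b$. For these $r$, the part of $\nu_r$ on the diagonal $y=(t,t)$ is
$$\left\{\binom{k-1}{r-1}1_{\{r>a\}}+\binom{k-1}{r}1_{\{r<b\}}\right\}\frac{t^{k-1}}{(k-1)!}\,dt .$$
The only other parts have the density
$$\frac{y_1^{r-1}y_2^{k-r-1}}{(r-1)!\,(k-r-1)!},$$
on $\{0<y_1<y_2\}$ when $r=b<k$, and on $\{0<y_2<y_1\}$ when $r=a>0$.

**Proof:** Given in the Appendix. ∎

### 3.2 Optimal Tests and Estimators

**Theorem 1:** The following hold for every $(a,b)$-quota scheme.

(i) $S$ is complete.

(ii) At every level, the test that rejects for large $V=M-A_1/T$, randomized at the critical value, is UMP similar. It is also UMP unbiased for $\theta_1\ge\theta_2$ against $\theta_1<\theta_2$.

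(iii) If $a\ge1$, the UMVUE of $\theta_1$ is
$$\tilde\theta_1=\begin{cases}A_1/M, & M=b\ \text{ or }\ Y_1>Y_2,\\[2pt] \dfrac{(k+1)A_1}{k(M+1)}, & a<M<b,\\[6pt] A_1/(a+1), & M=a\ \text{ and }\ Y_1=Y_2,\end{cases}$$
and its variance is at most $\theta_1^2/a$. If $a=0$, then $\theta_1$ has no unbiased estimator. It has none under any NJPC scheme either.

**Proof:** Given in the Appendix. ∎

The results for $\theta_2$ follow by exchanging the populations, which replaces $(a,b)$ by $(k-b,k-a)$.

## 4. Characterization and Lower Bounds

### 4.1 Characterization

Call $S$ *$L^2$-complete* if every function of $S$ with mean zero and finite variance for all parameters vanishes almost surely. The results on estimation rest on the next lemma.

**Lemma 2:** Suppose a time-free scheme has a random split and $S$ is $L^2$-complete. Then $m_s/n_s=m/n$ whenever both populations are on test. Moreover, $M$ is constant on the event that Pop-1 is removed, and also on the event that Pop-2 is removed.

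**Proof:** Given in the Appendix. ∎

**Theorem 2:** Consider a scheme with a random split.

(i) It admits UMP similar tests if and only if it is a quota scheme.

(ii) If it is time-free, then it has a complete sufficient statistic if and only if it is a quota scheme.

**Proof:** Given in the Appendix. ∎

### 4.2 The Number of Units

**Theorem 3:** Let $g=\gcd(m,n)$, and consider schemes with a random split.

(i) A scheme admitting UMP similar tests exists if and only if $g\ge k$. The same condition is necessary and sufficient for the existence of a time-free scheme with a complete sufficient statistic.

(ii) Let $k\ge3$. A time-free scheme under which every estimable function has a UMVUE exists if and only if $g\ge k-2$ and $\min(m,n)\ge k-1$.

In particular, the least possible value of $m+n$ is $2k$ in (i) and $2k-2$ in (ii).

**Proof:** Given in the Appendix. ∎

**Remark:** The scheme that attains (ii) gives every estimable function a UMVUE, although it has no complete sufficient statistic. Setting units aside before the test starts can increase $g$, but it cannot evade the bounds on $\min(m,n)$ and $m+n$.

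### 4.3 The Expected Experimental Time

**Corollary 1:** Let $m=n>k$. Suppose a scheme with a random split either admits UMP similar tests, or is time-free and has a complete sufficient statistic. Then at $\theta_1=\theta_2=\theta$,
$$E(W_k)\ge\frac\theta2\sum_{s=1}^k\frac1{n-s+1}.$$
NJPC with all $R_j=0$ attains this bound.

**Proof:** By Theorem 2 the scheme is a quota scheme. While both populations are on test, $m_s=n_s\le n-s+1$. After one is removed, at most $n-s+2$ units are on test in stage $s$. In both cases $m_s+n_s\le2(n-s+1)$, with equality throughout for the stated NJPC scheme. ∎

For $k=n-1$ the bound grows like $(\theta/2)\log n$. Without withdrawals, the same number of failures takes expected time less than $\theta\log2$.

## 5. The NJPC Scheme with Unequal Sample Sizes

For $m\ne n$, NJPC is not a quota scheme. In this case more is true than Theorem 2 asserts.

**Theorem 4:** Consider NJPC with $m\ne n$.

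(i) Every UMVUE is almost surely constant. For $k\ge3$ this also holds in the model conditioned on $1\le M\le k-1$, which is the one used in [9].

(ii) There is no level $\alpha\in(0,1)$ at which a UMP similar test exists.

**Proof:** Given in the Appendix. ∎

## 6. Numerical Illustration

The examples in [9] use $(m,n)=(15,12)$, $(20,25)$ and $(24,27)$, with $k=6$ or $8$. In each of them $g<k$. By Theorem 3, no scheme with a random split that starts with those samples admits UMP similar tests.

Now take $m=n=12$, $k=6$, $\theta_1=0.5$ and $\theta_2=1$. Table 1 compares NJPC with the $(2,4)$-quota scheme, each making only the withdrawals its definition requires. The entries are calculated from Lemma 1 and the rates of the stages. The moments of the MLEs are conditional on their existence.

**Table 1:** Means, mean squared errors (MSE) and expected durations.

| | NJPC, MLE | $(2,4)$-quota, UMVUE |
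|---|---|---|
| Probability that an estimate does not exist | 0.089 | 0 |
| Mean and MSE for $\theta_1$ | 0.584, 0.141 | 0.500, 0.077 |
| Mean and MSE for $\theta_2$ | 1.153, 0.620 | 1.000, 0.466 |
| $E(W_k)$ | 0.218 | 0.268 |

In this example the quota scheme gives unbiased estimators with smaller MSEs from the same number of units and failures. The cost is a longer test.

## 7. Conclusion

For exponential lifetimes and a random split, UMP similar tests at all levels require that at least half of the units be censored. Among time-free schemes, completeness has the same cost, and the existence of all UMVUEs costs only two units fewer. In this sense NJPC with $m=n$ cannot be made appreciably more economical. It can be improved by quotas, which make both means estimable.

We do not know whether the bounds for completeness and for UMVUEs extend to rules that use the failure times. The corresponding classifications for three or more populations, and for Weibull lifetimes, also remain open.

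## Appendix

We use the following standard facts. A statistic of finite variance is a UMVUE if and only if it is uncorrelated, for all parameters, with every unbiased estimator of zero of finite variance. If a statistic is complete and sufficient under $H_0$, then a similar test has conditional level $\alpha$ given that statistic [7, Chapter 4]. A hat denotes a Laplace transform, and $\partial_i=\partial/\partial y_i$.

**Proof of Lemma 1:** In each stage $(m_s/m,n_s/n)$ is a multiple $\kappa_s$ of $(1,1)$, $(1,0)$ or $(0,1)$. Replace $D_s$ by $\kappa_sD_s$. On this clock we observe two independent Poisson processes with rates $\lambda_1$ and $\lambda_2$. Each is followed until it reaches its quota or $k$ points have been seen in all, and $Y_i$ is the time for which process $i$ is followed.

Both are followed in stage $k$ exactly when between $a$ and $b-1$ of the first $k-1$ points of their superposition belong to process 1. This gives the diagonal part, whose two terms correspond to $Z_k=1$ and $Z_k=0$.

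If $b<k$, Pop-1 is removed exactly when the $b$-th point of process 1 precedes the $(k-b)$-th point of process 2. These two independent gamma times are then $Y_1$ and $Y_2$. The removal of Pop-2 is symmetric. ∎

**Proof of Theorem 1:** (i) Let $u(M,Y)$ have mean zero for all $\lambda$, and put $\mu_r=u(r,\cdot)\nu_r$. Then
$$\sum_{r=a}^b\lambda_1^r\lambda_2^{k-r}\hat\mu_r(\lambda)=0.\tag{3}$$
Let $I_1$ denote integration in $y_1$ from $-\infty$. Divide (3) by $\lambda_1^b\lambda_2^{k-b}$. By uniqueness of Laplace transforms,
$$\mu_b=-\sum_{r<b}(\partial_2I_1)^{b-r}\mu_r$$
as distributions on $\mathbb R^2$. For $r<b$, $\mu_r$ is supported in $\{y_1\ge y_2\}$, and both $I_1$ and $\partial_2$ preserve this property. So $\mu_b$ vanishes on $\{y_1<y_2\}$. By symmetry, $\mu_a$ vanishes on $\{y_1>y_2\}$.

Every $\mu_r$ therefore lives on the diagonal, and $\hat\mu_r$ is a function $G_r(\Lambda)$. With $p=\lambda_1/\Lambda$, (3) becomes $\sum_rp^r(1-p)^{k-r}G_r(\Lambda)=0$ for all $0<p<1$ and $\Lambda>0$. These polynomials in $p$ are linearly independent. Hence every $G_r$, and so every $\mu_r$, is zero.

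(ii) We begin with two facts valid for every scheme. Under $H_0$, $T$ is sufficient and has a gamma distribution with shape $k$, so it is complete. Let $Q_t$ be the null law of the data given $T=t$. By (1), the conditional law at $\theta_1\neq\theta_2$ has $Q_t$-density proportional to $e^{\delta L_\gamma}$, where
$$L_\gamma=M-\gamma A_1,\qquad \delta=\log(\theta_2/\theta_1),\qquad \gamma=(1/\theta_1-1/\theta_2)/\delta>0.\tag{4}$$

For a quota scheme, the Poisson description shows that the null law of $V$ is parameter-free. By Basu's theorem, $V$ is independent of $T$ under $H_0$. By Lemma 1, $M<b$ implies $A_1/T\ge m/(m+n)$, and $M>a$ implies $A_1/T\le m/(m+n)$. So, for fixed $T$, an outcome with larger $M$ never has larger $A_1$. Every $L_\gamma$ is therefore an increasing function of $V$ for fixed $T$.

By the Neyman–Pearson lemma, the stated test maximizes the power among similar tests when $\delta>0$, and minimizes it when $\delta<0$. In particular it is unbiased. Unbiased tests are similar, by continuity of the power, so both claims follow.

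(iii) Let $\xi_j$ be the $j$-th point of process 1. If $a\ge1$, then $m\xi_1$ and $m\xi_a/a$ are observed and unbiased for $\theta_1$. The second has variance $\theta_1^2/a$. By (i), the UMVUE is $E(m\xi_1\mid S)$.

Given $S$ and $Z_k$, the points of process 1 that precede $Y_1$ are uniform on $(0,Y_1)$. The conditional mean of $m\xi_1$ is thus $A_1/M$ if $Y_1$ is itself a point of process 1, and $A_1/(M+1)$ otherwise. Off the diagonal the first case holds. On the diagonal its conditional probability given $S$ is $1$, $M/k$ or $0$, according as $M=b$, $a<M<b$ or $M=a$. This gives the formula.

If $a=0$, or under NJPC, we have $A_1\le cA_2$ for some constant $c$. For $\theta_1\ge2c\theta_2$, the likelihood (1) is then at most $2^k$ times its value at $(2c\theta_2,2\theta_2)$. So the mean of any integrable statistic stays bounded as $\theta_1\to\infty$, and it cannot equal $\theta_1$. ∎

**Proof of Theorem 2(i):** Sufficiency is Theorem 1(ii). Conversely, let $\phi_\alpha$ be a UMP similar test of level $\alpha$, for each $\alpha$.

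*Step 1: the outcomes are ordered.* In (4), $\gamma$ takes every positive value as the alternative varies. By the necessity part of the Neyman–Pearson lemma, the following holds for almost every $t$ and all rational $\alpha$ and $\gamma$. The test $\phi_\alpha$ has $Q_t$-mean $\alpha$ and is a threshold test in $L_\gamma$, that is, it is $Q_t$-almost surely 1 above some value of $L_\gamma$ and 0 below it.

Fix such a $t$, and let $E=\{L_\gamma>c\}$ with $\gamma$ and $c$ rational. Each $\phi_\alpha$ is either almost surely at least $1_E$ or almost surely at most $1_E$. Hence $\int|\phi_\alpha-1_E|\,dQ_t=|\alpha-Q_t(E)|$, and $1_E$ is an almost sure limit of tests $\phi_\alpha$.

Take two independent draws from $Q_t$, the second marked by primes. For rational $\beta>0$, each $\phi_\alpha$ is also a threshold test in $L_\beta$. So, almost surely, $L_\beta>L_\beta'$ implies $1_E\ge1_E'$. Letting $c$ vary, $L_\beta>L_\beta'$ implies $L_\gamma\ge L_\gamma'$. Taking $\beta$ large and $\gamma$ small gives
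$$(Q_t\otimes Q_t)(M<M',\ A_1<A_1')=0.\tag{5}$$

*Step 2: the last stage.* Let $H$ be the record up to the start of stage $k$, including $(m_k,n_k)$. Put
$$(B_1,B_2)=\sum_{s<k}D_s(m_s,n_s),\qquad \pi=\frac{m_k}{m_k+n_k},\qquad \ell_H(t)=B_1+\pi(t-B_1-B_2).$$
Then $B_1,B_2>0$ and $A_1=\ell_H(T)$. Under $H_0$ and given $H$, the variable $T-B_1-B_2$ is exponential, and $Z_k$ is an independent Bernoulli($\pi$) variable. Call a value of $M$ *possible after $H$* if it has positive probability given $H$. By (5), Fubini's theorem and the continuity of $\ell_H$, almost every independent pair $(H,H')$ has the following property.

$(*)$ If a value possible after $H$ is smaller than a value possible after $H'$, then $\ell_H(t)\ge\ell_{H'}(t)$ for all large $t$.

*Step 3: the quotas.* Let $a<b$ be the least and greatest values that $M$ takes with positive probability. Call a removal of Pop-1 *early* if it results in $M<b$, and a removal of Pop-2 *early* if it results in $M>a$.

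Choose $H'$ after which $b$ is possible, and for which $(*)$ holds with almost every $H$. If Pop-1 is removed early in $H$, then $\pi=0$, and $(*)$ gives $B_1\ge B_1'$. A removal at time $w$ has $B_1\le mw$. So, almost surely, Pop-1 is not removed early before time $B_1'/m$. The same argument applies to Pop-2. Hence there is a constant $\varepsilon>0$ such that, almost surely, no early removal occurs before time $\varepsilon$.

Prescribe $Z_1,\dots,Z_{k-1}$ with sum $i$, where $a\le i\le b-1$. Any removal along this sequence would be early. While both populations are on test, each stage has positive conditional probability of being shorter than $\varepsilon/k$ and having the prescribed $Z_s$. So, with positive probability, the sequence occurs and $0<\pi<1$.

For $i=b-1$ this gives a non-null set of records $H'$ after which $b$ is possible and for which $\ell_{H'}(t)\to\infty$. If Pop-1 is removed in $H$, then $\ell_H$ is constant. By $(*)$, early removal of Pop-1 has probability zero. Taking $i=a$ gives the same for Pop-2.

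Pop-1 cannot remain on test after its $b$-th failure, since $M>b$ would then have positive probability. Likewise Pop-2 cannot remain after its $(k-a)$-th failure. This proves the first two properties of a quota scheme.

*Step 4: the ratio.* Consider the records with $0<\pi<1$ and $\sum_{s<k}Z_s=i$. Both $i$ and $i+1$ are possible after each of them, so $(*)$ applies in both directions. Thus $\ell_H$ is almost surely the same function for all these records. In other words, $(B_1,B_2)$ lies on one fixed line, which is parallel to $(m_k,n_k)$.

There are finitely many sequences $(m_s,n_s)_{s\le k}$, and the law of $(D_1,\dots,D_{k-1})$ is absolutely continuous. So $\sum_{s<k}D_s(m_s,n_s)$ can lie on this line with positive probability only for sequences whose terms are all parallel to it. Hence $m_s/n_s=m/n$ for all $s$, almost surely on $\{0<\pi<1\}$.

Finally, from any stage with both populations on test, the event $0<\pi<1$ has positive conditional probability, because $(b-1)+(k-a-1)\ge k-1$. The third property follows. ∎

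**Three tools for time-free schemes.** A *path* is a sequence $(m_s,n_s,Z_s)_{s\le k}$ of positive probability. Put $v_s=(m_s/m,n_s/n)$, so that $v_1=(1,1)$. A path is *upper* if some $v_s$ lies above the diagonal, *lower* if some $v_s$ lies below it, and *diagonal* if it is neither.

A path with $M=r$ contributes to $\nu_r$ a positive multiple of the image of Lebesgue measure on $(0,\infty)^k$ under $D\mapsto\sum_s D_sv_s$. For a non-diagonal path this map has rank two. The image then has a density, which is bounded away from zero on compact subsets of the interior of the cone spanned by the $v_s$. Let $h_r$ be the density of $\nu_r$ off the diagonal.

*(A) Differentiation.* Let $d=r'-r>0$. Let $\psi\neq0$ be smooth, with a compact support which avoids the diagonal and on which $h_r$ and $h_{r'}$ are bounded away from zero. Then
$$1_{\{M=r'\}}\frac{\partial_2^d\psi(Y)}{h_{r'}(Y)}-1_{\{M=r\}}\frac{\partial_1^d\psi(Y)}{h_r(Y)}\tag{6}$$
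is bounded and non-zero. It has mean zero, because by (2) both terms have mean $\lambda_1^{r'}\lambda_2^{k-r}\hat\psi$.

*(B) Comparison.* Let $U,U'\ge0$ have the same mean for all $\lambda$. Suppose that $U$ vanishes off $\{M=r\}$ and that $P(U'>0,M\ne r)>0$. Then $E(U-U'\mid S)$ is a non-zero unbiased estimator of zero. It has finite variance if $U$ and $U'$ do.

*(C) Estimators of monomials.* A *prefix* $\eta$ consists of the first $s$ stages of a path, all with ratio $m:n$, together with $(m_{s+1},n_{s+1})$. Here $0\le s<k$. Its *counts* $(i,j)$ are the numbers of failures from the two populations, so $i+j=s$. Put $\Phi=\int_1^2e^{-\Lambda t}dt$.

For $s\ge1$, let $\tau=\sum_{l\le s}m_lD_l/m$. Then
$$P(\eta,\ \tau\in dt)=w\lambda_1^i\lambda_2^jt^{s-1}e^{-\Lambda t}dt$$
for a constant $w>0$. Define $F_\eta=1_{\{\eta,\ 1\le\tau\le2\}}/(w\tau^{s-1})$. For $s=0$, let $F_\eta$ be the length of $[1,2]\cap[0,W_1]$. In both cases $F_\eta$ is bounded, it is positive with positive probability on each path through $\eta$, and
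$$E(F_\eta)=\lambda_1^i\lambda_2^j\Phi.\tag{7}$$

Call $\eta$ an *upper exit* if $m_{s+1}=0$, and a *lower exit* if $n_{s+1}=0$. After an upper exit, $M=i$, and given the past, $Y_2-Y_1$ is gamma with shape $k-i-j$ and rate $\lambda_2$. So, for $0\le j'\le k-i-1$,
$$E\left[\frac{\Gamma(k-i-j)}{\Gamma(k-i-j')}\,F_\eta\,(Y_2-Y_1)^{j-j'}\right]=\lambda_1^i\lambda_2^{j'}\Phi,\tag{8}$$
where the statistic is taken to be zero off $\eta$. It is non-negative and vanishes off $\{M=i\}$. Its variance is finite if
$$2(j'-j)<k-i-j.\tag{9}$$
The symmetric statements hold for lower exits.

**Proof of Lemma 2:** The cones of two upper paths share an open sector just above the diagonal. By (6), all upper paths have the same value of $M$. So do all lower paths. This proves the second assertion.

Suppose that on some path both populations are on test in a ratio other than $m:n$. Let $s+1$ be the first such stage, and let $\eta$ be the prefix that leads to it, with counts $(i,j)$. Note that $s\ge1$. The paths through $\eta$ are all upper or all lower, so they share one value $M=r$. The next failure can come from either population, so $r>i$ and $k-r>j$.

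As in Section 2, the increments of $Y_1$ and $Y_2$ after $\eta$ are then independent gamma variables, with shapes $r-i$ and $k-r-j$. Therefore, for some $c>0$,
$$h_r(y)\ge c\int_0^{\min(y_1,y_2)}t^{s-1}(y_1-t)^{r-i-1}(y_2-t)^{k-r-j-1}dt .$$
The right side is positive on the open quadrant, so there are both upper and lower paths with $M=r$. Hence every non-diagonal path has $M=r$. The right side is also bounded away from zero on $[1,\infty)^2$.

Since the split is random, some path has $M\ne r$. By symmetry assume $M>r$. This path is diagonal, so it has a prefix $\eta'$ with counts $(r,j')$ for some $j'\le k-r-1$. Define
$$U=1_{\{M=r,\ 1\le Y_1\le2,\ Y_2>Y_1\}}\frac{(Y_2-Y_1)^{k-r-j'-1}}{(k-r-j'-1)!\;h_r(Y)} .$$
This statistic is bounded by a polynomial in $Y$, so its variance is finite. By (2) its mean is $\lambda_1^r\lambda_2^{j'}\Phi$. Applying (B) with $U'=F_{\eta'}$ contradicts $L^2$-completeness. ∎

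**Proof of Theorem 2(ii):** Sufficiency is Theorem 1(i). Conversely, let $S$ be complete. By Lemma 2 the ratio is constant while both populations are on test, so every non-diagonal path passes through an exit.

Suppose that an upper exit has counts $(r,j)$ and that some path has $M>r$. By (8), for each $0\le j'\le k-r-1$ the function $\lambda_1^r\lambda_2^{j'}\Phi$ has a non-negative unbiased estimator vanishing off $\{M=r\}$. By Lemma 2, the path with $M>r$ is not upper. Two cases remain.

- The path is diagonal. Then it has a prefix with counts $(r,j')$ for some $j'\le k-r-1$, and (7) and (B) contradict completeness.
- The path has a lower exit, with counts $(i',j')$. Then its value of $M$ is $k-j'>r$, so $r+j'\le k-1$. The symmetric form of (8) gives a non-negative unbiased estimator of $\lambda_1^r\lambda_2^{j'}\Phi$ vanishing off $\{M=k-j'\}$. Again (B) contradicts completeness.

So Pop-1 is removed only when its count equals the greatest value $b$ of $M$. It cannot stay on test after reaching that count. The same argument applies to Pop-2 and the least value $a$ of $M$. Hence the scheme is an $(a,b)$-quota scheme. ∎

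**Proof of Theorem 3:** Suppose the ratio is $m:n$ in stages $1,\dots,s$. Then $m_1>\dots>m_s$ are positive multiples of $m/g$. Therefore
$$g\ge s,\qquad m\ge m_s+s-1,\qquad n\ge n_s+s-1.\tag{10}$$

(i) In a quota scheme both populations are on test in stage $k$ with positive probability. Theorem 2 and (10) give $g\ge k$. Conversely, let $g\ge k$. Take
$$(m_s,n_s)=(g-s+1)(m/g,\ n/g)\tag{11}$$
while both populations are on test. When one is removed, withdraw nothing further from the other. This gives a time-free $(a,b)$-quota scheme for any $0\le a<b\le k$.

(ii) *Reduction.* Every estimable function has a UMVUE if and only if $S$ is $L^2$-complete. Sufficiency follows by conditioning on $S$. For necessity we follow Bahadur [1].

Let $\lambda'_i>\lambda_i$ for $i=1,2$. The likelihood ratio $J=dP_{\lambda'}/dP_\lambda$ is bounded. Let $J^*$ be the UMVUE of its mean, and put $N=J-J^*$. Then $E_\lambda(JN)=E_{\lambda'}(N)=0$ and $E_\lambda(J^*N)=0$. So $N=0$, and $J$ is a UMVUE.

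Up to constant factors, these ratios are all the statistics $z^Me^{-x\cdot Y}$ with $z,x_1,x_2>0$. A function of $S$ with finite variance and mean identically zero is orthogonal to all of them. It therefore vanishes, by uniqueness of Laplace transforms.

*Lower bound.* Let $S$ be $L^2$-complete, so that Lemma 2 applies. Let $s$ be the largest stage in which both populations can be on test. If $s=k$, then (10) gives $g\ge k$. Otherwise fix a prefix leading to such a stage, with counts $(i,j)$, where $i+j=s-1$.

Either population can fail next, and a removal must follow. So there are exits with counts $(i+1,j)$ and $(i,j+1)$. By Lemma 2, they are not both upper and not both lower.

Suppose $(i,j+1)$ is the upper exit. By (8) and (9), each exit gives an estimator of $\lambda_1^i\lambda_2^j\Phi$ with finite variance. These estimators live on $\{M=i\}$ and $\{M=k-j\}$, which are disjoint. By (B) this is impossible.

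So $(i+1,j)$ is upper and $(i,j+1)$ is lower. If $s\le k-3$, then (8) and (9) give two estimators of $\lambda_1^{i+1}\lambda_2^{j+1}\Phi$ with finite variance. They live on the disjoint events $\{M=i+1\}$ and $\{M=k-j-1\}$, which is again impossible. Hence $s\ge k-2$.

Each population must supply the last $k-s$ failures after one of the two exits, so $m_s,n_s\ge k-s$. Now (10) gives $g\ge k-2$ and $\min(m,n)\ge k-1$.

*Construction.* Choose $i_0,j_0\ge1$ with $i_0+j_0=k-1$. Use (11) until Pop-1 has $i_0$ failures or Pop-2 has $j_0$ failures. Remove the population that has reached its number, and follow the other without withdrawals.

The removal occurs at a failure $s\le k-2\le g$. The remaining population has at least $(g-s+1)\min(m,n)/g$ units. This is at least $k-s$ if $g\ge k-1$. If $g=k-2$, then $\min(m,n)/g\ge2$, and $2(k-s-1)\ge k-s$. So the scheme is feasible.

We have $M=i_0$ on $\{Y_1<Y_2\}$ and $M=i_0+1$ on $\{Y_1>Y_2\}$, and the diagonal has probability zero. The density $h_{i_0}$ is a positive combination of terms $y_1^{s-1}(y_2-y_1)^{k-s-1}$ with $s\le k-2$. So $h_{i_0}(y)\le C(y_2-y_1)$ on each bounded subset of $\{0<y_1<y_2\}$.

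Let $u(M,Y)$ have mean zero and finite variance, and put $f_r=u(r,\cdot)h_r$. By (2),
$$\partial_2f_{i_0}+\partial_1f_{i_0+1}=0$$
as distributions. The second term vanishes on $\{0<y_1<y_2\}$, so there $f_{i_0}(y)=q(y_1)$ almost everywhere, for some function $q$. Finite variance requires $q(y_1)^2/(y_2-y_1)$ to be integrable on bounded subsets of this sector. Hence $q=0$. By symmetry $f_{i_0+1}=0$, so $S$ is $L^2$-complete.

This is not a quota scheme, so by Theorem 2(ii) $S$ is not complete. ∎

**Proof of Theorem 4:** Under NJPC the vectors $v_s$ are non-random. Since $m\ne n$, $v_1$ and $v_2$ are not parallel. Let $K$ be the interior of the cone spanned by the $v_s$. For $0\le r\le k$, the measure $\nu_r$ has density $c_rh$ on $K$ and no other mass. Here $c_r>0$, and $h$ is bounded away from zero on compact subsets of $K$.

(i) A UMVUE is a function $u_M(Y)$ of $S$, and each $u_r$ is locally integrable on $K$. It is orthogonal to (6) for the pair $r-1,r$. By (2) and uniqueness of Laplace transforms,
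$$\partial_1(u_r\,\partial_2\psi)=\partial_2(u_{r-1}\,\partial_1\psi)$$
as distributions, for every smooth $\psi$ with compact support in $K$.

Near a given point of $K$, take $\psi$ equal in turn to $y_2$, $y_1$ and $y_1y_2$. This gives $\partial_1u_r=0$, then $\partial_2u_{r-1}=0$, and then $u_r=u_{r-1}$. As $K$ is connected, $u_r$ and $u_{r-1}$ equal the same constant almost everywhere. Use $r=1,\dots,k$ for the full model, and $r=2,\dots,k-1$ for the conditional model.

(ii) For almost every $t$, under $Q_t$ the variable $A_1$ is continuous and independent of $M$. As in Step 1 of the proof of Theorem 2(i), a UMP similar test $\phi$ of level $\alpha$ is a threshold test in $L_\gamma$ for every rational $\gamma>0$. Ties have probability zero, so $\phi\in\{0,1\}$ almost surely.

Take two independent draws from $Q_t$. Large $\gamma$ shows that, almost surely, $A_1<A_1'$ implies $\phi\ge\phi'$. So $\phi=1_{\{A_1<c\}}$, where $Q_t(A_1<c)=\alpha$. Small $\gamma$ shows that, almost surely, $M>M'$ implies $\phi\ge\phi'$. These two conclusions conflict on the event $\{M>M',\ A_1>c>A_1'\}$, which has positive probability. ∎
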